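# Two Confounded States Make Non-Stationary Control Without State-Estimation Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Jaakkola and Jordan (1994) showed that when two states of a Markovian decision process (MDP) produce the same observation, a policy that consults a clock can beat every stationary policy. We show that no algorithm can tell when this happens. The result holds for each fixed rational discount factor and for the average payoff. It uses ergodic, rapidly mixing problems with rational data, two actions and 125 states, of which exactly two are confounded. For discounted problems with one confounded pair we also characterize, up to computable recoding, the possible sets of optimal action sequences at the pair. In one ergodic example, no optimal clock-dependent policy is computable. Without ergodicity, and with payoffs in $\{0,1\}$, it is undecidable whether the best clock-dependent average payoff exceeds $1-\epsilon$ or is at most $\epsilon$. In all of our examples, one bit of memory recovers the state, so optimal control with state-estimation takes polynomial time.

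## 1 INTRODUCTION

An agent in a partially observable MDP (POMDP) can avoid estimating the state by reacting to its current observation. Singh *et al.* (1994) studied such agents and drew four conclusions from one example with two confounded states. Their Fact 4 says that the best reactive behavior may have to vary with time. They nevertheless kept to stationary policies. They expected a search over non-stationary policies to be very costly, and they questioned whether an agent that can afford a clock would do better to spend its memory on state-estimation.

This paper shows how far their Fact 4 can be pushed without adding any hidden state. We keep two actions and one confounded pair, and allow further states that the agent sees perfectly. A policy that depends on the time and the current observation will be called *clocked*. For problems with rational data we prove three results.

- It is undecidable whether a clocked policy beats all stationary policies, even under the ergodicity assumption of Singh *et al.* This holds for both of their performance criteria (Theorem 1).
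- With discounting, the optimal action sequences can encode the infinite paths of any infinite decidable binary tree, and can be no more complicated than that. In particular, there is an ergodic problem in which every optimal clocked policy is uncomputable (Theorem 2).
- If absorbing states are allowed, the best clocked average payoff cannot be approximated with any additive error below half the payoff range (Theorem 3).

Two confounded states is the least possible number, since a clock never helps in an MDP. Rapid mixing makes approximation possible (Fact 3), so the large gap of Theorem 3 cannot be obtained in the setting of Theorem 1.

The proofs share one device. The confounded pair is used to *audit* the actions taken in the visible states. A clocked agent passes every audit only if, at each time, it takes the same action in all the audited states. It therefore does best to ignore what it sees.

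## 2 PREVIOUS APPROACHES

Finding the best stationary policy is NP-hard, both for deterministic policies (Littman, 1994) and for stochastic ones (Vlassis *et al.*, 2012), but both problems are in PSPACE. Bagnell *et al.* (2003) proposed searching over clocked policies, and Sinha *et al.* (2024) gave a version of Q-learning that learns periodic ones.

The closest earlier results come from probabilistic automata (Paz, 1971; Condon and Lipton, 1989). Madani *et al.* (2003) proved that infinite-horizon planning is undecidable in *unobservable* MDPs, where all states give the same observation, and that the average payoff cannot be approximated. Lusena *et al.* (2001) stated the inapproximability for time-dependent policies. Blondel and Canterini (2003) obtained undecidability for automata with a fixed number of states, which Rote (2024) reduced to seven, or six with rational outputs. Chatterjee *et al.* (2024) showed that for ergodic unobservable MDPs the exact problem is undecidable while approximation is decidable.

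These constructions hide the whole state of the automaton for the whole run. Clocked and history-dependent policies then coincide, so the results cannot separate the difficulty of using a clock from that of using memory. Here only two states are confounded, the hidden information lasts for one step, and the history-dependent problem is a linear program. We know of no earlier undecidability result under these restrictions.

Several ingredients are borrowed. The quadratic encoding of Post's correspondence problem and the conversion of signed weights into probabilities are standard in automata theory (Turakainen, 1969; Blondel and Canterini, 2003). The audit resembles the consistency tests used in multi-prover proofs (Fortnow *et al.*, 1994) and decentralized control (Bernstein *et al.*, 2002). In our case the parties being compared are one agent at consecutive times.

## 3 PROBLEM FORMULATION

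The underlying MDP has a finite state set, a given start state, and actions $\{0,1\}$. Its transition probabilities $P^a(s,s')$ and payoffs $R^a(s)$ are rational, and $R_{\max}$ denotes the largest absolute payoff. In a *pair POMDP*, two states $c_0,c_1$ produce the same observation $C$, and every other state produces an observation of its own.

We use two further restrictions.

- A pair POMDP is *transparent* if it starts outside the pair, has no transition from the pair to the pair, and has $P^a(s,c_0)P^a(s,c_1)=0$ for all $s,a$.
- It is *mixing* if the underlying MDP is irreducible and aperiodic under every stationary policy, and some distribution $\nu$ satisfies $P^a(s,s')\ge\nu(s')/2$ for all $s,a,s'$.

Mixing implies Assumption 1 of Singh *et al.* (1994).

### 3.1 CLOCKED POLICIES

A *clocked policy* $\pi$ assigns a distribution over actions to each time $t\ge0$ and each observation. It is *stationary* if the assignment does not depend on $t$, and *periodic* if it is periodic in $t$. Stationary policies may be stochastic.

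Let $R_t$ be the payoff at time $t$. For rational $0<\gamma\le1$, put

$$J_T^\pi=\sum_{t<T}\gamma^tE^\pi\{R_t\}.$$

For $\gamma<1$, the *value* of $\pi$ is the discounted return $\lim_TJ_T^\pi$. For $\gamma=1$, it is the average payoff $\Lambda^\pi=\liminf_TJ^\pi_T/T$. All the results also hold with $\limsup$. A clocked policy is *optimal* if no clocked policy has a higher value.

The *schedule* of a deterministic clocked policy is the binary sequence $u=u_0u_1\cdots$, where $u_t$ is its action in observation $C$ at time $t+1$. We write $u_{\ge t}$ for $u_tu_{t+1}\cdots$. An *optimal schedule* is the schedule of an optimal deterministic clocked policy.

The next three facts are elementary. They mark what remains easy in these problems.

**Fact 1:** Every clocked policy is a mixture of deterministic clocked policies, obtained by drawing the actions for all (time, observation) pairs independently in advance.

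**Proof:** A trajectory meets each such pair at most once. Drawing the actions in advance therefore leaves its distribution unchanged.

□

**Fact 2:** In a transparent pair POMDP, an agent with one bit of memory can attain the optimal value of the underlying MDP. Such an agent can be computed in polynomial time.

**Proof:** After acting in a visible state, the agent records which of $c_0,c_1$ can come next. Whenever it observes $C$, the recorded bit identifies the state. It can thus follow an optimal policy of the MDP, which linear programming finds (Puterman, 1994).

□

**Fact 3:** The supremum of the values of clocked policies can be computed to any given additive accuracy if $\gamma<1$, or if $\gamma=1$ and the POMDP is mixing.

**Proof:** Let $J_T^*$ be the maximum of $J_T^\pi$. By Fact 1, it can be found by enumerating the deterministic $T$-step plans. For $\gamma<1$, it is within $R_{\max}\gamma^T/(1-\gamma)$ of the supremum.

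In a mixing POMDP, each step at least halves the total variation distance between two state distributions. Changing the initial distribution therefore changes the expected total payoff of a plan by at most $4R_{\max}$. Cutting time into blocks of length $T$ shows that no policy averages more than $(J_T^*+4R_{\max})/T$. Repeating the best plan averages at least $(J_T^*-4R_{\max})/T$.

□

## 4 EVALUATING A FIXED SCHEDULE

We first describe the functions of the schedule that our POMDPs will compute. Let $M_0,M_1$ be rational $n\times n$ matrices and let $g_0,g_1$ be rational vectors. For a non-empty binary word, define

$$f_i(a_1\cdots a_k)=(M_{a_1}\cdots M_{a_{k-1}}g_{a_k})_i .$$

We call $f=f_1$ a *linear function of dimension $n$*. A *bound* for it is a rational $B\ge1$ such that $\sum_j|M_a(i,j)|\le B$ and $|g_a(i)|\le B$ for all $a,i$.

Linear functions are conveniently specified by *register machines*. Such a machine is a deterministic finite automaton over $\{0,1\}$ with $r$ rational registers. On each transition, it outputs a polynomial of degree at most two in the registers and then applies an affine map to them. The polynomial and the map depend on the transition and have rational coefficients.

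**Fact 4:** For a register machine with $m$ control states, the output on the last letter of a word is a linear function of dimension $m(r+1)(r+2)/2$. The entries of $M_a$ and $g_a$ are polynomials in the machine's coefficients and initial register values.

**Proof:** Translate the registers so that they start at zero. Index a row vector by pairs consisting of a control state and a monomial of degree at most two. In the block of the current control state, store the values of the monomials, and store zeros elsewhere. Initially this is a unit vector, whose index we call 1.

An affine substitution does not increase degree, so reading $a$ multiplies the vector by a fixed matrix $M_a$. The output is the product of the vector, before this update, with a fixed vector $g_a$.

□

Given $\gamma$ and a bound $B$, put $\kappa=\gamma/(4B)$ and

$$F_i(u)=\sum_{k\ge1}\kappa^kf_i(u_0\cdots u_{k-1}),\qquad F=F_1. \tag{1}$$

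The $k^{th}$ term has absolute value at most $4^{-k}$, so $|F_i|\le1/3$. Separating the first term gives

$$F_i(au)=\kappa g_a(i)+\kappa\sum_jM_a(i,j)F_j(u). \tag{2}$$

### 4.1 WHAT CAN TWO CONFOUNDED STATES ENFORCE?

For $\eta\in\{0,1/2\}$ we construct a pair POMDP $\mathcal P(f,\eta)$ with $2n+5$ states. These are the *working states* $(i,\sigma)$, for $1\le i\le n$ and $\sigma=\pm1$, the pair $c_0,c_1$, and three states $d_0,d_1,o$. The start state is $(1,+)$.

Let $\nu_0$ be uniform on the states outside the pair. Let $\nu$ choose $(1,+)$ with probability $\eta$ and otherwise draw from $\nu_0$. After every step, independently with probability $1/2$, the process *restarts* in a state drawn from $\nu$. Otherwise it moves as in Table 1. The payoffs in the table are received in either case.

| State | Payoff for action $a$ | Next state if there is no restart |
|---|---|---|
| $(i,\sigma)$ | $\sigma\kappa g_a(i)$ | $c_a$ with probability $1/2$; $(j,\sigma\,\mathrm{sgn}\,M_a(i,j))$ with probability $(2\kappa/\gamma)\lvert M_a(i,j)\rvert$; otherwise $o$ |
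| $c_b$ | $0$ if $a=b$, and $-8/\gamma$ if $a\ne b$ | $o$ |
| $d_b$ | $2$ | $c_b$ |
| $o$ | $0$ | $o$ |

Table 1: The Audit. An action taken in a working state may be copied into the hidden bit. The agent is then penalized unless it repeats that action.

The probabilities are valid because $2\kappa B/\gamma=1/2$. The POMDP is transparent, since restarts avoid the pair. It is also mixing. Under any policy, a restart can reach every visible state, $d_b$ leads to $c_b$, and $o$ has a self-loop.

Fix a deterministic clocked policy with schedule $u$. Call it *obedient* if, for every $t$, it takes action $u_t$ in all working states at time $t$. Let $W_t(s)$ be the expected payoff collected from state $s$ at time $t$ until the next restart, discounted to time $t$. Equivalently, $W_t$ is the return under the transitions of Table 1 with discount factor $\gamma/2$. It is bounded uniformly in $t$ and $s$.

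**Fact 5:** If the policy takes action $a$ in state $(i,\sigma)$ at time $t$, then

$$W_t(i,\sigma)\le\sigma F_i(u_{\ge t})-\mathbf 1\{a\ne u_t\}.$$

For an obedient policy, $W_t(i,\sigma)=\sigma F_i(u_{\ge t})$.

**Proof:** Put $D_t(i,\sigma)=\sigma F_i(u_{\ge t})-W_t(i,\sigma)$, and write $\sigma_j=\sigma\,\mathrm{sgn}\,M_a(i,j)$. The sums below run over the non-zero entries of row $i$. If $a\ne u_t$, the transition to $c_a$ costs $\frac\gamma2\cdot\frac12\cdot\frac8\gamma=2$. Hence, by Equation 2,

$$\begin{aligned}
W_t(i,\sigma)&=\sigma\kappa g_a(i)-2\cdot\mathbf 1\{a\ne u_t\}+\kappa\sum_j|M_a(i,j)|\,W_{t+1}(j,\sigma_j)\\
&=\sigma F_i(a\,u_{\ge t+1})-2\cdot\mathbf 1\{a\ne u_t\}-\kappa\sum_j|M_a(i,j)|\,D_{t+1}(j,\sigma_j).
\end{aligned}$$

The numbers $F_i(a\,u_{\ge t+1})$ and $F_i(u_{\ge t})$ are equal if $a=u_t$, and differ by at most $2/3$ otherwise. Therefore

$$D_t(i,\sigma)\ge\mathbf 1\{a\ne u_t\}+\kappa\sum_j|M_a(i,j)|\,D_{t+1}(j,\sigma_j), \tag{3}$$

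with equality if $a=u_t$. The coefficients in the sum total at most $1/4$.

The finite number $D_*=\inf_{t,i,\sigma}D_t(i,\sigma)$ thus satisfies $D_*\ge\min(0,D_*/4)$, so $D_*\ge0$. Equation 3 now gives the first claim. For an obedient policy, equality in Equation 3 gives $\sup|D|\le\frac14\sup|D|$, so $D=0$.

□

Define $\omega_0=1$ and $\omega_t=\eta\gamma^t/2$ for $t\ge1$. Let $\Delta_t$ be 1 if the action in state $(1,+)$ at time $t$ differs from $u_t$, and 0 otherwise.

**Fact 6:** In $\mathcal P(f,\eta)$, every deterministic clocked policy satisfies

$$J_T^\pi\le\sum_{t<T}\omega_t\big(F(u_{\ge t})-\Delta_t\big)+R_{\max}\gamma^T. \tag{4}$$

For an obedient policy, $J_T^\pi$ is within $R_{\max}\gamma^T$ of $\sum_{t<T}\omega_tF(u_{\ge t})$.

**Proof:** Cut the trajectory into episodes at the restarts. The expected discounted payoff of all episodes that begin before time $T$ is

$$W_0(1,+)+\sum_{1\le t<T}\frac{\gamma^t}2\Big[\eta W_t(1,+)+(1-\eta)\sum_s\nu_0(s)W_t(s)\Big].$$

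The last of these episodes is still running at time $T+k$ with probability $2^{-k-1}$. The expression is therefore within $R_{\max}\gamma^T$ of $J^\pi_T$.

We have $W_t(o)=0$ and $W_t(d_b)=2-4\cdot\mathbf 1\{u_t\ne b\}$, so $W_t(d_0)+W_t(d_1)=0$. By Fact 5, $W_t(i,+)+W_t(i,-)\le0$, with equality for an obedient policy. Thus the sum over $s$ is at most zero, and it vanishes for an obedient policy. Applying Fact 5 to $W_t(1,+)$ completes the proof.

□

## 5 OPTIMAL CONTROL

### 5.1 DOES A CLOCK HELP?

Restarts occur at all times, so we need a code that cannot be misread from the middle. Encode a non-empty sequence $i_1,\ldots,i_m$ over $\{1,\ldots,k\}$ by the *code word*

$$11\;0^{i_1}1\;0^{i_2}1\cdots0^{i_m}1\;1 .$$

A deterministic *parser* with $k+5$ states reads this code. Three states record that zero, one or two of the opening 1s have been read. Another $k$ count the 0s in a block, one marks the end of a block, and one is dead. The parser *finishes* when it reads a further 1 at the end of a block. After finishing, or on any departure from the format, it enters the dead state.

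Let $v$ be a code word with its last two letters removed. The periodic sequence $v^\infty$ begins with that code word, and $11$ occurs in it only at multiples of $|v|$. This gives the following *alignment property*. Started at position $t$ of $v^\infty$, the parser reads the original code word if $|v|$ divides $t$, and otherwise never finishes.

**Theorem 1:** Fix a rational $0<\gamma\le1$, where $\gamma=1$ denotes the average payoff criterion. It is undecidable whether, in a given transparent mixing pair POMDP with 125 states, some clocked policy has a higher value than every stationary policy. This remains true under the promise that the best stationary value is 0, and that a deterministic periodic policy has positive value whenever any clocked policy does.

**Proof:** Post's correspondence problem is undecidable for five pairs of words (Neary, 2015). That is, given words $x_1,y_1,\ldots,x_5,y_5$ over $\{1,2\}$, one cannot decide whether $x_{i_1}\cdots x_{i_m}=y_{i_1}\cdots y_{i_m}$ for some non-empty index sequence.

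Equip the ten-state parser for $k=5$ with registers $x$ and $y$, initially zero. On completing a block $0^i1$, the machine appends the digits of $x_i$ to $x$ and those of $y_i$ to $y$, in base three. These updates are affine. On finishing, it outputs $1-(x-y)^2$. Every other output is zero.

Distinct words over $\{1,2\}$ represent distinct integers. The resulting function $f$ is therefore 1 on the code words of solutions, at most 0 on other code words, and 0 on all remaining words. By Fact 4 it has dimension 60. Consider $\mathcal P(f,1/2)$, which has 125 states.

*The best stationary value is 0.* The policy that always takes action 0 is obedient, and $F(0^\infty)=0$, so its value is 0.

Now take any stationary policy and draw its actions in advance, as in Fact 1. Let $p\le1/2$ be the probability of its less likely action in observation $C$. The bits $u_t$ are independent of one another and of the actions in state $(1,+)$. Hence $E\{\Delta_t\}\ge p$.

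The function $f$ vanishes on constant words, and $\ell$ consecutive bits of $u$ are non-constant with probability at most $\ell p$. Thus

$$E\{F(u_{\ge t})\}\le\sum_{\ell\ge1}\ell p\,4^{-\ell}=\frac{4p}9\le E\{\Delta_t\}.$$

Taking expectations in Equation 4 shows that the value is at most 0.

*If there is no solution, a clock does not help.* In this case $F\le0$ everywhere. By Equation 4 and Fact 1, every clocked policy has value at most 0.

*If there is a solution, a clock helps.* Form $v$ from the code word of a solution, and use the obedient policy with schedule $u=v^\infty$. This policy is periodic, once its unused action in $C$ at time 0 is chosen to fit the period. By the alignment property, $F(u_{\ge t})$ equals $\kappa^{|v|+2}$ when $|v|$ divides $t$, and is 0 otherwise. By Fact 6, the value is at least $\kappa^{|v|+2}$ if $\gamma<1$, and equals $\kappa^{|v|+2}/(4|v|)$ if $\gamma=1$.

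□

It follows that no computable function of the problem description bounds the period that a deterministic policy needs in order to beat the stationary policies. Each such policy induces a finite Markov chain and can be evaluated exactly, so a bound would give a decision procedure. Likewise, by Fact 3, there is no computable positive lower bound on the advantage of a clock in the problems where it has one.

### 5.2 WHAT CAN AN OPTIMAL POLICY LOOK LIKE?

In the example of Singh *et al.* (1994), the clock is used to alternate between two actions. In general, much more can be required.

A *decidable tree* is a decidable set of finite binary words that is closed under taking prefixes. A *path* is an infinite sequence all of whose prefixes lie in the tree. A clocked policy is *computable* if an algorithm, given the time and the observation, can approximate its action probabilities to any requested accuracy.

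**Theorem 2:** Fix a rational $0<\gamma<1$.

(a) In every pair POMDP, the optimal schedules are the paths of an infinite decidable tree.

(b) For every infinite decidable tree, there is a transparent mixing pair POMDP whose optimal schedules correspond to the paths of the tree, by a bijection that is computable in both directions.

(c) There is a transparent mixing pair POMDP that has optimal clocked policies but has no computable one, deterministic or stochastic.

**Proof:** (a) Let $G(u)$ be the best value of a deterministic clocked policy with schedule $u$. Deterministic clocked policies form a compact product space on which the discounted return is continuous. So this maximum is attained, as is $\max_uG(u)$. By Fact 1, the latter is the optimal value.

For a word $w$ of length $T-1$, let $G_T(w)$ be the largest $J_T^\pi$ among deterministic policies whose schedule begins with $w$. It is a computable rational number. It lies within $e_T=R_{\max}\gamma^T/(1-\gamma)$ of $G(u)$ for every extension $u$ of $w$.

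Call $w$ good if $G_T(w)\ge J_T^*-2e_T$. Every prefix of an optimal schedule is good. Since $e_T\to0$, a schedule whose prefixes are all good is optimal. The words all of whose prefixes are good form the required tree.

(b) Take a Turing machine that repeatedly guesses a bit, appends it to a stored word, and halts if that word is outside the tree. Its infinite runs correspond to the paths of the tree, computably in both directions.

Appendix A constructs a linear function $f$ for which the maximizers of $F$ are exactly the binary transcripts of these runs. Use $\mathcal P(f,0)$. By Fact 6, a policy with schedule $u$ has value at most $F(u)$, and the obedient policy attains this value. The optimal schedules are therefore the transcripts.

(c) There is an infinite decidable binary tree with no computable path (Kleene's construction; see Jockusch and Soare, 1972). Apply (b) to it. Optimal schedules exist, and none is computable.

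Suppose that a computable stochastic policy were optimal. Drawing its actions in advance would give an optimal schedule with probability one. For each $t$, we can compute an action $u_t$ that this policy takes in $C$ at time $t+1$ with probability at least $1/3$. By independence, every prefix of $u$ is drawn with positive probability, and so extends to an optimal schedule. By (a), $u$ is itself optimal. This is a contradiction.

□

### 5.3 HOW MUCH CAN BE AT STAKE?

The advantage of the clock in Theorem 1 can be extremely small, and Fact 3 shows that an undecidability proof for mixing problems cannot avoid this. Absorbing states allow the advantage to be nearly the whole payoff range.

We use the following result (Condon and Lipton, 1989; in this form, Madani *et al.*, 2003). Fix $0<\epsilon<1/2$. Suppose a probabilistic finite automaton with rational probabilities is promised either to accept some word with probability greater than $1-\epsilon$, or to accept every word with probability at most $\epsilon$. It is undecidable which case holds. We may restrict attention to non-empty words, because the empty word can be checked directly.

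**Theorem 3:** Fix a rational $0<\epsilon<1/2$. Consider transparent pair POMDPs, with absorbing states allowed, in which all payoffs lie in $\{0,1\}$ and every stationary policy has $\Lambda^\pi\le\epsilon$. No algorithm distinguishes the following two cases:

(i) some deterministic periodic policy has $\Lambda^\pi>1-\epsilon$;

(ii) every clocked policy has $\Lambda^\pi\le\epsilon$.

**Proof:** Given an automaton over $\{1,\ldots,k\}$, combine it with the parser of Section 5.1, so that it reads the letter $i$ whenever a block $0^i1$ is completed. Let $Q$ be the set of combined states whose parser component is not dead, and let $q_0$ be the initial one.

The POMDP has the states of $Q$, the pair $c_0,c_1$, and absorbing states *win* and *lose*. It starts in $q_0$. The payoff is 1 in *win* and 0 elsewhere, so $\Lambda^\pi$ is the probability of reaching *win*. With $\lambda=\epsilon/2$, the transitions are as follows.

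- From $q\in Q$, action $a$ leads to $c_a$ with probability $1-\lambda$. With probability $\lambda$, the combined automaton reads $a$. If the parser finishes, the next state is *win* or *lose*, according to whether the automaton accepts. If the parser finds a format error, the next state is $q_0$.
- From $c_b$, action $b$ leads to $q_0$ and the other action leads to *lose*.

This POMDP is transparent.

Each visit to $q_0$ begins an *attempt*, which ends on absorption or on the next visit to $q_0$. Let $w_t$ and $l_t$ be the probabilities that an attempt begun at time $t$ ends in *win* and in *lose*. To prove $\Lambda^\pi\le\epsilon$, it is enough to show that

$$(1-\epsilon)\,w_t\le\epsilon\,l_t\qquad\text{for all }t. \tag{5}$$

Indeed, multiplying by the probability of being in $q_0$ at time $t$ and summing gives $(1-\epsilon)\Lambda^\pi\le\epsilon(1-\Lambda^\pi)$.

*Stationary policies.* Let $b$ be an action that the policy takes in $C$ with probability at most $1/2$. Let $\delta$ be the probability that an attempt uses $b$ in some state of $Q$. Every code word contains both letters, so a winning attempt must do so. Conditioning on the first such use gives $w_t\le\lambda\delta$ and $l_t\ge(1-\lambda)\delta/2$. Since $\lambda=\epsilon/2$, Equation 5 holds.

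*Every word is accepted with probability at most $\epsilon$.* By Fact 1 we may consider a deterministic policy, with schedule $u$. Compare its attempt at time $t$ with the obedient attempt, which takes action $u_{t'}$ in every state of $Q$ at each time $t'$.

Let $\alpha$ and $\beta$ be the probabilities that the obedient attempt wins and loses. If the parser never finishes on $u_{\ge t}$, both are zero. Otherwise it finishes after some number $L$ of bits, having read a word that is accepted with some probability $p\le\epsilon$. Then $\alpha=\lambda^Lp$ and $\beta=\lambda^L(1-p)$. In either case $(1-\epsilon)\alpha\le\epsilon\beta$.

Couple the two attempts until their actions first differ, and let $\delta$ be the probability that this happens. At that step, each enters the pair with probability $1-\lambda$. From there the actual attempt loses, while the obedient attempt returns to $q_0$. Hence

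$$w_t\le\alpha+\lambda\delta,\qquad l_t\ge(\beta-\lambda\delta)+(1-\lambda)\delta .$$

Since $(1-\epsilon)\lambda\le\epsilon(1-2\lambda)$, Equation 5 follows. This gives case (ii).

*Some word is accepted with probability $p>1-\epsilon$.* Form $v$ from its code word and use the obedient periodic policy with schedule $v^\infty$. No audit fails. By the alignment property, an attempt can be absorbed only if it begins at a multiple of $|v|$. Such an attempt is absorbed with probability $\lambda^{|v|+2}$, and it wins with conditional probability $p$.

It remains to check that absorption is certain. From $q_0$ at time $t$, a return in two steps always has positive probability. So does a return in an odd number of steps: one step if $u_t=0$, and three if $u_t=1$. The process can therefore reach $q_0$ at a multiple of $|v|$.

Consider the finite Markov chain formed by the state and the time modulo $|v|$. Each of its reachable non-absorbed states leads back to $q_0$, and hence to absorption, with positive probability. Absorption thus has probability one, and $\Lambda^\pi=p$. This gives case (i).

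□

## 6 DISCUSSION

For transparent pair POMDPs, the four natural classes of policies compare as follows.

| Policies | Comparing the best value with a rational threshold |
|---|---|
| Deterministic stationary | Polynomial time: solve one MDP for each action in $C$ |
| Stochastic stationary | Decidable, by the first-order theory of the reals |
| Clocked | Undecidable (Theorems 1 and 3) |
| One bit of memory, or the full history | Polynomial time (Fact 2) |

The largest class is among the easiest to optimize. The difficulty of clocked control in these examples comes from coordinating the actions that the agent would take in different states at the same time. In Theorems 1 and 2 the hidden bit does not even influence the next state. It affects a single payoff.

Our results concern planning in a known model, and they are worst-case results. They do not say that useful periodic policies are hard to find in typical problems. The number 125 has not been optimized, and we do not claim a fixed number of states in Theorem 3.

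One case remains open. Ergodicity under every stationary policy does not by itself force mixing under clocked policies. We do not know whether that weaker assumption makes the best clocked average payoff of a pair POMDP approximable.

## 7 Conclusion

Singh *et al.* (1994) regarded their restriction to stationary policies as a matter of computational cost. We have shown that lifting it makes exact optimization undecidable, with no more hidden state and no more actions than in their first example, and under their ergodicity assumption. With discounting, an optimal clocked policy always exists, but there may be no program that executes one. On the same problems, an agent that stores one bit about its previous step can do at least as well, and can be computed in polynomial time.

## A Transcripts of infinite runs as maximizers of $F$

Take a non-deterministic Turing machine with a one-way infinite tape that is initially blank. Write its configurations as words over an alphabet $\Gamma$, with the control state attached to the scanned cell. The initial configuration $K_0$ has length one. A successor of a configuration $K$ is written on $|K|+1$ cells, and halting configurations have no successor. Let $\sqcup$ be the blank symbol.

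A *move word* is a word over $\Gamma\times\Gamma$ whose upper track is $K\sqcup$ for some configuration $K$, and whose lower track is a successor of $K$. The tracks differ only by one legal transition near the head, so a finite automaton recognizes move words.

Encode the elements of $\Gamma\times\Gamma$ and a separator $\#$ by distinct binary words of a common length $h$. The *transcript* of an infinite run is the encoding of its successive move words, each followed by $\#$. A run and its transcript can each be computed from the other.

Read words over $\Gamma$ as integers in base $b=|\Gamma|+1$, with digits $1,\ldots,|\Gamma|$. Distinct words give distinct integers. Our register machine has four registers. Initially $x=y=0$, $p=1$, and $z$ is the integer for $K_0\sqcup$. The machine reads groups of $h$ bits, which the separators divide into *rows*. On the last bit of a group it acts as follows.

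- For an element of $\Gamma\times\Gamma$, it appends the upper digit to $x$ and the lower digit to $y$, and multiplies $p$ by $\kappa^h$.
- For a separator that ends a move word, the row is *completed*. The machine outputs
$$1-(x-z)^2-\kappa^{2h}p .$$
It then sets $z$ to $by$ plus the digit of $\sqcup$, and resets $x=y=0$ and $p=1$.
- In any other case it enters a dead state.

All other outputs are zero.

The term $\kappa^{2h}p$ acts as a deposit that is refunded by a correct next row. Without it, a schedule could avoid all penalties by never completing another row.

The machine depends on $\kappa$, but the definition is not circular. By Fact 4, the entries of $M_a$ and $g_a$ are fixed polynomials in $\kappa$. We first choose a bound $B$ that is valid for all $0<\kappa\le1$, and then set $\kappa=\gamma/(4B)$.

Fix a schedule $u$ and number its rows from 0. Say that row 0 is *begun*, and that row $j+1$ is begun if row $j$ is completed. For a completed row $j$, let $t_j$ be the total number of bits read at its end. Let $m_j$ be the length of its move word, and let $x_j,z_j$ be the register values used in its output. Put

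$$\tau_0=3h,\qquad\tau_{j+1}=t_j+h(m_j+2).$$

Let $A_j=\kappa^{t_j}\big(1-(x_j-z_j)^2\big)$ if row $j$ is completed, and $A_j=0$ otherwise.

At the end of a completed row $j$ we have $p=\kappa^{hm_j}$, so that row contributes $A_j-\kappa^{\tau_{j+1}}$ to Equation 1. Both Equation 1 and $\sum_j\kappa^{\tau_j}$ converge absolutely. Regrouping gives

$$F(u)=\kappa^{\tau_0}+\sum_{j\ \text{begun}}\big(A_j-\kappa^{\tau_j}\big). \tag{6}$$

Call row $j$ *correct* if it is completed and $x_j=z_j$. Its upper track is then the previous lower track followed by a blank, or $K_0\sqcup$ if $j=0$. In particular its length is the expected one, so $t_j=\tau_j$ and its term in Equation 6 is zero.

If a begun row is not correct, then $A_j\le0$, because either it is never completed or $x_j-z_j$ is a non-zero integer. Its term is then strictly negative.

Hence $F(u)\le\kappa^{3h}$, with equality exactly when every begun row is correct. In that case there are infinitely many rows, and $u$ is the transcript of an infinite run. Conversely, every transcript has only correct rows. So whenever an infinite run exists, the transcripts are exactly the maximizers of $F$.

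□

## References

Bagnell, J. A., Kakade, S., Ng, A. Y., & Schneider, J. (2003). Policy search by dynamic programming. In *Advances in Neural Information Processing Systems 16*.

Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, *27*, 819–840.

Blondel, V. D. & Canterini, V. (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, *36*, 231–245.

Chatterjee, K., Lurie, D., Saona, R., & Ziliotto, B. (2024). Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583.

Condon, A. & Lipton, R. J. (1989). On the complexity of space bounded interactive proofs. In *30th Annual Symposium on Foundations of Computer Science*.

Fortnow, L., Rompel, J., & Sipser, M. (1994). On the power of multi-prover interactive protocols. *Theoretical Computer Science*, *134*, 545–557.

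Jockusch, C. G. & Soare, R. I. (1972). $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, *173*, 33–56.

Littman, M. L. (1994). Memoryless policies: Theoretical limitations and practical results. In *Proceedings of the Third International Conference on Simulation of Adaptive Behavior*.

Lusena, C., Goldsmith, J., & Mundhenk, M. (2001). Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, *14*, 83–103.

Madani, O., Hanks, S., & Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, *147*, 5–34.

Neary, T. (2015). Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. In *32nd Symposium on Theoretical Aspects of Computer Science*.

Paz, A. (1971). *Introduction to Probabilistic Automata.* Academic Press.

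Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley.

Rote, G. (2024). Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv preprint.

Singh, S. P., Jaakkola, T., & Jordan, M. I. (1994). Learning without state-estimation in partially observable Markovian decision processes. In *Proceedings of the Eleventh International Conference on Machine Learning*.

Sinha, A., Geist, M., & Mahajan, A. (2024). Periodic agent-state based Q-learning for POMDPs. arXiv:2407.06121.

Turakainen, P. (1969). Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, *21*, 303–309.

Vlassis, N., Littman, M. L., & Barber, D. (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, *4*(4).
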